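\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ken}{\mathsf K}
\newcommand{\est}[1]{\theta^{(#1)}}
\newcommand{\loo}[1]{\tilde\theta^{(#1)}}

\begin{document}
\title{Rankings Outlive Scores: A Sharp Temperature Threshold for\\ Model Collapse in Iterative Bradley--Terry--Luce Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

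\begin{abstract}
We study the Bradley--Terry--Luce (BTL) maximum likelihood estimator when it is repeatedly refitted on accumulating synthetic comparisons whose labels are miscalibrated. There are $n$ items with bounded true scores. Each round uses a fresh Erd\H{o}s--R\'enyi graph with edge probability $p$ and a fixed number of comparisons per edge. Suppose that the labels are sampled from the current fit at inverse temperature $\beta\in(0,\infty]$, that the true scores are not clustered, and that $np\gg\log n$. We show that the estimated scores degenerate for every $\beta\ne1$. The ranking nevertheless remains consistent in Kendall distance, uniformly over infinitely many rounds, if and only if $\beta>1/2$. For $1/2<\beta\le1$, and for a nonparametric class of labelling rules, every round recovers the top $K$ items at the minimax sample complexity, already when $np\gtrsim\log n$. For $\beta\le1/2$ the ranking becomes a nearly uniform permutation. We also find a new form of collapse: under any analytic monotone labelling rule with a positive error floor, the scores concentrate on a number of values that does not grow with $n$. The entrywise results rest on a leave-one-out argument that is carried through the feedback loop by a change of measure.
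\end{abstract}

\section{Introduction}

Leaderboards and reward models are built from pairwise comparisons, usually by fitting the Bradley--Terry--Luce (BTL) model \citep{BT}. Each of $n$ items has a score $\theta_i^*$, and
\[
\PP(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(x)=(1+e^{-x})^{-1}.
\]
Human comparisons are scarce, so fitted models are often asked to label more. Refitting on such labels risks \emph{model collapse} \citep{Shum}. The best understood remedy is to keep all earlier data, real and synthetic \citep{Gerst,DD,BS}.

\citet{JY} brought this remedy to ranking. They proved that the iterative maximum likelihood estimator (MLE) keeps the optimal $\ell_2$ and $\ell_\infty$ rates for polynomially many rounds, and they deduced exact recovery of the top $K$ items. With edge probability $p$ and $L$ comparisons per edge, they need $p\sqrt{nL}\gtrsim(\log n)^{3/2}$ and $np\gtrsim(\log n)^2$.

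Their synthetic labels follow the fitted probabilities exactly. Machine labels seldom do: they are decoded greedily, sampled at a temperature, or corrupted by occasional errors. This matters because round $t$ enters the fit with weight of order $1/t$. These weights are square-summable, which controls noise. They are not summable, so even a small calibration error eventually moves the scores by a constant. A guarantee for the ranking can then no longer be derived from the accuracy of the scores.

We therefore analyze the ranking directly. The labels come from a \emph{judge}, which converts fitted score differences into win probabilities by a monotone rule. For bounded true scores, fixed $L$, and fresh random graphs with $np\gtrsim\log n$, we prove the following.

\begin{enumerate}
\item Let the judge be $\sigma(\beta x)$, let the true scores be unclustered, and let $np\gg\log n$. The scores degenerate for every $\beta\neq1$, while the ranking stays consistent for all time exactly when $\beta>1/2$. This includes greedy labels (Theorem~\ref{thm:temp}).
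\item Suppose that the slope of the judge is everywhere at least $b>1/2$ times that of $\sigma$, and that the judge meets a Lipschitz and a tail condition. Then all pairs with true gap $\gtrsim\sqrt{\log n/(np)}$ are ordered correctly in all rounds (Theorem~\ref{thm:survive}).
\item For smooth underconfident judges whose relative slope at zero is at most $1/2$, the ranking forgets the real data, although those data are never removed (Theorem~\ref{thm:collapse}). For unclustered true scores and $np\gg\log n$, no smooth overconfident judge does this (Theorem~\ref{thm:over}).
\item Every analytic judge with a positive error floor drives the scores into a bounded number of tiers (Theorem~\ref{thm:tiers}). This can happen while the ranking stays optimal.
\end{enumerate}

The main obstacle is that a miscalibrated loop can be unstable. Removing a few comparisons may change its whole future, so the usual leave-one-out coupling is unavailable. We instead hold the future data fixed and bound how much their \emph{likelihood} changes. This requires stability of a single fit only.

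\subsection{Related Works}

\paragraph{Ranking.}
\citet{CS} found the minimax sample complexity of top-$K$ recovery. \citet{CFMW} and \citet{CGZ} showed that the MLE attains it, using leave-one-out arguments. We borrow their device of replacing comparisons by their expectations. \citet{YM} allow general graphs and adversarially added pairs, with all labels drawn from the true model. The robustness of win counts to the shape of the link is familiar for a single dataset \citep{SW}, and it underlies our pairwise recursion.

\paragraph{Model collapse.}
The positive results of \citet{Gerst}, \citet{DD}, \citet{BS} and \citet{JY} assume exact sampling from the fit. \citet{Marchi} showed that temperatures other than one drive closed-loop generative models toward uniform or concentrated outputs. The degeneration of the scores in Theorem~\ref{thm:temp}(c) is an instance of their phenomenon. Our concern is the order that remains within the degenerate fit.

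A transition at $1/2$ is classical for linear reinforcement, as in Friedman's urn \citep{Freed}. It also governs the rate of mean estimation when fresh real data keep arriving \citep{Amin,TT}. The linearized form of our process is an urn of this type. Here, however, no real data arrive after the first round, the estimator is nonlinear and high-dimensional, and the scores need not stay near any point of linearization.

Our change of measure is related in spirit to max-information bounds in adaptive data analysis \citep{Dwork}. The tier theorem combines a Lyapunov argument from stochastic approximation \citep{Benaim} with the atomic structure of equilibria for regular interaction potentials, which is known from nonlocal equations \citep{FR}.

\subsection{Notation}
For a vector $v\in\RR^n$, write $v_{ij}=v_i-v_j$ and $\osc v=\max_{i,j}v_{ij}$. Let $\Theta=\{v:\sum_iv_i=0\}$ and $\Theta_R=\{v\in\Theta:\osc v\le R\}$. For an odd function $h$, define $h[\theta]\in\Theta$ by
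\[
h[\theta]_i=\frac1n\sum_{j=1}^nh(\theta_{ij}).
\]
We set
\[
\psi=\sigma-\tfrac12,\qquad d=np,\qquad \ell_t=\log(nt),\qquad \eps_t=\sqrt{\ell_t/(td)}.
\]
The sequence $\eps_t$ decreases, and $\eps_t\le\eps_1\sqrt{\log(et)/t}$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the quantities $g,b,\kappa,L$ introduced below. They never depend on $n$, $p$ or $t$.

\subsection{Roadmap}
Section~\ref{sec:model} defines the process and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} explains the main argument, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in Appendices~\ref{app:pre}--\ref{app:tiers}.

\section{Model Formulation}\label{sec:model}

A \emph{judge} is an odd nondecreasing function $g:\RR\to[-\frac12,\frac12]$. Put $\est0=\theta^*\in\Theta$, $g_0=\psi$, and $g_t=g$ for $t\ge1$. In round $t\ge0$, a fresh graph $G^{(t)}\sim\mathcal G(n,p)$ is drawn. Each edge is compared $L$ times, independently given the past, with
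\[
\PP(i\text{ beats }j)=\tfrac12+g_t(\est t_{ij}).
\]
Round $0$ thus consists of real BTL data, and all later rounds are synthetic. Let $y^{(t)}_{ij}=-y^{(t)}_{ji}$ be the fraction of these comparisons won by $i$, minus $\frac12$. The next estimate is the BTL MLE on everything seen so far:
\[
\est t=\arg\min_{\theta\in\Theta}\cL_t(\theta),\qquad
\cL_t(\theta)=\sum_{s<t}\sum_{i<j}G^{(s)}_{ij}\big\{A(\theta_{ij})-y^{(s)}_{ij}\theta_{ij}\big\}.
\]
Here $A(x)=\log(2\cosh(x/2))$, so that $A'=\psi$. If there is no unique minimizer, we set $\est t=0$. The choice $g=\psi$ gives the process of \citet{JY}.

Throughout, $L$ is fixed, and we assume
\begin{equation}\label{eq:standing}
\osc\theta^*\le\kappa,\qquad np\ge C_0\log n,
\end{equation}
where $C_0$ is a sufficiently large constant.

Call $g$ \emph{smooth} if it is $C^2$ with $g'$ and $g''$ bounded. We say that a judge is
\begin{itemize}
\item \emph{tame} if it is locally Lipschitz, and either $\sup g<\frac12$ (a positive error floor) or $g\le\psi$ on $[0,\infty)$;
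\item \emph{underconfident} if it is smooth, $g<\psi$ on $(0,\infty)$, and $4g'(0)<1$;
\item \emph{overconfident} if it is smooth and $g\ge\psi$ on $[0,\infty)$;
\item \emph{decisive} if $g(0+)>0$.
\end{itemize}
Underconfident judges are tame. Sampling at inverse temperature $\beta$ corresponds to $g(x)=\psi(\beta x)$. Greedy labels correspond to $\beta=\infty$, that is, $g=\frac12\sign$.

We measure the error of the whole ranking by the normalized Kendall distance
\[
\Ken(\theta)=\tbinom n2^{-1}\#\{(i,k):\theta_i^*>\theta_k^*,\ \theta_i\le\theta_k\}.
\]
The results about $\Ken$, and Theorem~\ref{thm:temp}(c), assume that the true scores are not clustered:
\begin{equation}\tag{S}\label{eq:S}
\#\{i<k:|\theta^*_{ik}|\le x\}\le\kappa n^2x\qquad\text{for all }x>0.
\end{equation}
Equally spaced scores on a fixed interval satisfy \eqref{eq:S}.

\section{Main Results}\label{sec:main}

\subsection{The Temperature Threshold}

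\begin{theorem}[Temperature threshold]\label{thm:temp}
Assume \eqref{eq:standing} and \eqref{eq:S}. Let $g(x)=\psi(\beta x)$ for a fixed $\beta\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\beta>1/2$ and $np/\log n\to\infty$, then $\sup_{t\ge1}\Ken(\est t)\to0$ in probability.
\item[(b)] If $\beta\le1/2$, then $\limsup_{t\to\infty}|\EE\,\Ken(\est t)-\frac12|\le Cn^{-5}$.
\item[(c)] If $\beta\ne1$, then $\limsup_{t\to\infty}n^{-1}\|\est t-\theta^*\|_1\ge c$ with probability $1-O(n^{-5})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \S\ref{app:temp}.
\end{proof}

The value $\frac12$ in (b) is the error of a random guess. Parts (a) and (b) follow from the next three theorems, which treat general judges.

\subsection{Survival at the Optimal Rate}

\begin{theorem}[Order preservation]\label{thm:survive}
Assume \eqref{eq:standing}. Suppose either that $g$ is tame and $g-b\psi$ is nondecreasing for some $b\in[0,1]$, or that $g$ is underconfident and $b=4g'(0)$. Let $\rho_t=\sum_{s=1}^ts^{-b}\eps_s$. With probability $1-O(n^{-5})$, for all $t\ge1$ and all $i,k$,
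\[
\theta^*_i-\theta^*_k\ge C\rho_t\quad\Longrightarrow\quad\est t_i>\est t_k .
\]
If $b>1/2$, then $\sup_t\rho_t\le C\sqrt{\log n/(np)}$.
\end{theorem}
\begin{proof}
See \S\ref{app:survive}.
\end{proof}

\begin{corollary}[Exact top-$K$ recovery in all rounds]\label{cor:topk}
Under the conditions of Theorem~\ref{thm:survive} with $b>1/2$, let $\Delta_K$ be the gap between the $K$th and $(K+1)$th largest true scores. If $np\ge C\log n/\Delta_K^2$, then with probability $1-O(n^{-5})$ every $\est t$ has the correct top-$K$ set.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:survive} to the pairs that straddle the gap.
\end{proof}

For fixed $L$, this sample complexity is minimax optimal for the real data alone \citep{CS}, and the synthetic rounds add no information about $\theta^*$. Even for $g=\psi$, the corollary extends the top-$K$ guarantee of \citet{JY}, at fixed $L$, to all rounds and to $np\asymp\log n$.

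\subsection{Collapse of the Ranking}

\begin{theorem}[Ranking collapse]\label{thm:collapse}
Assume \eqref{eq:standing}, and let $g$ be underconfident with $b=4g'(0)\le1/2$. For a suitable $c>0$, put
\[
\err_t(x)=\begin{cases}x\sqrt{np}\;t^{\,b-1/2}+t^{-c}\sqrt{\log n},&b<1/2,\\[2pt]
(x\sqrt{np}+\sqrt{\log n})/\sqrt{\log t},&b=1/2.\end{cases}
\]
Then, for all $t\ge2$ and $i\ne k$,
\[
\big|\PP(\est t_i>\est t_k)-\tfrac12\big|\le C\big(\err_t(|\theta^*_{ik}|)+n^{-5}\big).
\]
The law of the ranking induced by $\est t$ is within $C(n^2\err_t(\kappa)+n^{-5})$ of the uniform law on permutations, in total variation.
\end{theorem}
\begin{proof}
See \S\ref{app:collapse}.
\end{proof}

For $b<1/2$, Theorems~\ref{thm:survive} and \ref{thm:collapse} give the lifetime of a true gap $x$ up to logarithmic factors. The pair is ordered correctly while $t^{1-2b}\log(nt)\le c\,npx^2$. Its order is nearly a coin flip once $t^{1-2b}\gg npx^2$ and $t\ge(\log n)^C$.

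As a second example, suppose that exact samples from the fit are flipped with probability $q\le1/2$. Then $g=(1-2q)\psi$, and the ranking survives exactly when $q<1/4$.

\subsection{Overconfident and Decisive Judges}

A judge such as $\psi(\beta x)$ with $\beta>1$ is flatter than $\psi$ in the tails, and it is not tame. Theorem~\ref{thm:survive} does not apply to it. A different argument, which needs no bound on the fitted scores, gives consistency.

\begin{theorem}[Overconfidence preserves the ranking]\label{thm:over}
Assume \eqref{eq:standing} and \eqref{eq:S}. With probability $1-O(n^{-5})$,
\[
\sup_{t\ge1}\Ken(\est t)\le\begin{cases}
C\big(\frac{\log n}{np}\big)^{1/8}&\text{if $g$ is decisive},\\[4pt]
C\big(\log\frac{np}{\log n}\big)^{-1/16}&\text{if $g$ is overconfident}.\end{cases}
\]
\end{theorem}
\begin{proof}
See \S\ref{app:over}.
\end{proof}

We do not claim that these two rates are optimal.

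\subsection{Collapse of the Scores into Tiers}

Let $\dist_k(\theta)=\min_{x_1,\dots,x_k}\frac1n\sum_i\min_a|\theta_i-x_a|$ be the error of the best approximation of $\theta$ by $k$ values.

\begin{theorem}[Tier formation]\label{thm:tiers}
Assume \eqref{eq:standing}. Let $g$ be a real analytic judge with $\sup g<\frac12$. There is an integer $k=k(g,\kappa)$, independent of $n$, such that with probability $1-O(n^{-5})$,
\[
\lim_{t\to\infty}\dist_k(\est t)=0\qquad\text{and}\qquad\sum_{t\ge1}\frac{\dist_k(\est t)^{2k}}t\le C.
\]
\end{theorem}
\begin{proof}
See \S\ref{app:tiers}.
\end{proof}

By the second bound, any fixed precision is reached within a number of rounds that does not depend on $n$. The judge $g(x)=\frac23\psi(x)+\frac14\psi(4x)$ satisfies both Theorem~\ref{thm:tiers} and Theorem~\ref{thm:survive}, with $b=2/3$. Its scores merge into boundedly many tiers. Yet the vanishing differences inside each tier keep the true order, at the optimal resolution, forever.

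\section{Proof Sketch of Theorem~\ref{thm:survive}}\label{sec:sketch}

\paragraph{Step I: Decoupling the graph from the scores.}
We show that the past opponents of each item are a representative sample of the \emph{current} scores. Remove a thin piece of that item's comparisons and refit on the remaining data as they were observed. Had these refits generated the labels, the removed edges would be independent of them, and Bernstein's inequality would apply. The likelihood ratio between that experiment and the real one is polynomially bounded, since the squared changes in the fits are summable over time.

\paragraph{Step II: Reduction to win rates.}
Step I turns the likelihood equations into $\psi[\est t]=w^{(t)}+O(\eps_t)$ in every coordinate, where $w^{(t)}$ is the running average of the expected centered win rates. A norm that measures the distance of $w^{(t)}$ from the boundary of the attainable win rates keeps the fitted scores bounded.

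\paragraph{Step III: A recursion for each pair.}
While $i$ is ranked above $k$, the lead $D_t=t\,w^{(t)}_{ik}$ obeys $D_{t+1}\ge(1+b/t)D_t-C\eps_t$. A lead therefore grows at least like $t^b$, whereas the accumulated noise grows like $t^{1/2}$ up to a logarithm.

\section{Discussion}\label{sec:disc}

In the temperature family, accumulation can protect the BTL scores only under exact calibration, but it protects the ranking for all $\beta>1/2$. Degenerate scores are thus not evidence of a degenerate ranking, and retaining the real data does not by itself prevent one.

Several questions remain. For $\beta>1$ we prove Kendall consistency only, and the optimal rate and the condition for top-$K$ recovery are open. We do not classify all judges; those that cross $\psi$ and have nearly flat stretches may fall outside Theorems~\ref{thm:survive}--\ref{thm:over}. Our constants depend on $L$. Finally, we do not treat judges with item-specific biases.

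\appendix
\section{Preliminaries}\label{app:pre}

We use Freedman's inequality in the following form \citep{Tropp11}. Let $X_k\in\RR^D$ be finitely many martingale differences with $\|X_k\|_2\le B$ and $\sum_k\EE[\|X_k\|_2^2\mid\text{past}]\le v$. Then
\[
\PP\Big(\Big\|\sum_kX_k\Big\|_2\ge x\Big)\le(D+1)\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).
\]
In each application, the pairs within a round are revealed one at a time.

Define
\[
z^{(t)}_i=\frac1{td}\sum_{s<t}\sum_{j\ne i}G^{(s)}_{ij}y^{(s)}_{ij},\qquad
r^{(t)}(\theta)_i=\frac1{td}\sum_{s<t}\sum_{j\ne i}(G^{(s)}_{ij}-p)\psi(\theta_{ij}),
\]
and $w^{(t)}=\frac1t\sum_{s<t}g_s[\est s]$. All three vectors lie in $\Theta$, and
\begin{gather}
(td)^{-1}\nabla\cL_t(\theta)=\psi[\theta]+r^{(t)}(\theta)-z^{(t)},\label{eq:grad}\\
w^{(1)}=\psi[\theta^*],\qquad(t+1)w^{(t+1)}=t\,w^{(t)}+g[\est t].\label{eq:w}
\end{gather}
The vector $\psi[\theta]$ is ordered exactly as $\theta$ is. Moreover,
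\begin{equation}\label{eq:bilip}
\psi'(\osc\theta)\,\theta_{ik}\le\psi[\theta]_{ik}\le\theta_{ik}/4\qquad\text{whenever }\theta_{ik}\ge0.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let the labels be generated from any sequence $\est t$ that is determined by the earlier rounds. With probability $1-O(n^{-5})$, for all $t\ge1$:
\begin{enumerate}
\item[(a)] $\|z^{(t)}-w^{(t)}\|_\infty\le C\eps_t$;
\item[(b)] $\sum_{s<t}\sum_{i<j}G^{(s)}_{ij}v_{ij}^2\ge\frac12td\|v\|_2^2$ for all $v\in\Theta$;
\item[(c)] $\sup_\theta n^{-1}\|r^{(t)}(\theta)\|_1\le C\eps_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each coordinate of $td(z^{(t)}-w^{(t)})$ is a martingale sum with increments at most $1$ and variance at most $td$. Since $td\ge\ell_t$, Freedman's inequality gives (a) at time $t$ with failure probability $O((nt)^{-6})$. The matrix Chernoff bound \citep{Tropp12} gives (b) at time $t$ with failure probability at most $ne^{-td/16}$.

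For (c), write $\psi(x)=\frac12\EE\sign(x+\zeta)$ with $\zeta$ standard logistic. Then
\[
td\,\|r^{(t)}(\theta)\|_1\le\max_\Sigma\sum_{s<t}\sum_{i\ne j}(G^{(s)}_{ij}-p)\Sigma_{ij},
\]
where $\Sigma$ ranges over the $\pm1$ matrices whose $i$th row is $\pm(\sign(x_i-\theta_j))_j$ for some $x,\theta\in\RR^n$. Such a matrix is determined by an ordering of the items and by a threshold and a sign for each row. There are at most $n!(2n+2)^n$ of them. For each one, the sum has variance at most $Cn\,td$, so it exceeds $Cn\sqrt{td\,\ell_t}$ with probability at most $e^{-10n\ell_t}$. Union bounds over $\Sigma$ and $t$ finish the proof.
\end{proof}

Define a norm on $\Theta$ by
\[
N(v)=\max_{\emptyset\ne S\subsetneq[n]}\frac{2n}{|S||S^c|}\sum_{i\in S}v_i .
\]
It satisfies $\|v\|_\infty\le N(v)\le4\|v\|_\infty$. Call $S$ a \emph{top set} of $\theta$ if $\theta_i\ge\theta_j$ for all $i\in S$ and $j\notin S$. If $h$ is odd and nondecreasing, then top sets of $\theta$ are top sets of $h[\theta]$, and terms inside $S$ cancel. Hence
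\begin{equation}\label{eq:top}
N(h[\theta])=\max_{S\text{ a top set of }\theta}\ \frac1{|S||S^c|}\sum_{i\in S,\,j\notin S}2h(\theta_{ij}).
\end{equation}

\begin{lemma}[Range]\label{lem:range}
For $\nu\in(0,1)$ there is $R(\nu)$, independent of $n$, such that $N(\psi[\theta])\le1-\nu$ implies $\osc\theta\le R(\nu)$. Every $w\in\Theta$ with $N(w)<1$ equals $\psi[\theta]$ for a unique $\theta\in\Theta$, which depends smoothly on $w$.
\end{lemma}
\begin{proof}
Choose $B$ with $1-2\psi(B)=\nu/2$. For $x\in[\min\theta,\max\theta)$, take $S=\{i:\theta_i>x\}$. By \eqref{eq:top}, at least a fraction $\nu/2$ of the pairs in $S\times S^c$ have $\theta_{ij}\le B$. Considering the larger of $S$ and $S^c$, we see that $[x-B,x+B]$ contains at least $\nu n/4$ scores. At most $4/\nu$ such intervals can be disjoint, so $\osc\theta\le12B/\nu$.

For the second claim, integration over level sets gives $\langle w,\theta\rangle\le\frac{N(w)}{2n}\sum_{i<j}|\theta_{ij}|$. Since $A(x)\ge|x|/2$, the function $\frac1n\sum_{i<j}A(\theta_{ij})-\langle w,\theta\rangle$ is coercive on $\Theta$. Its Hessian is positive definite there, and its gradient is $\psi[\theta]-w$.
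\end{proof}

\section{Leave-One-Out by Change of Measure}\label{app:loo}

\subsection{The Constrained Process}

Fix $R\ge\kappa$. The \emph{constrained process} is defined as in Section~\ref{sec:model}, except that $\est t$ minimizes $\cL_t$ over $\Theta_R$. Among several minimizers we take the one of least Euclidean norm.

\begin{lemma}\label{lem:loo}
Let $g$ be tame, and allow the constants to depend on $R$. With probability $1-O(n^{-5})$, the constrained process satisfies
\begin{equation}\label{eq:r}
\|r^{(t)}(\est t)\|_\infty\le C\eps_t\,(\osc\est t+\eps_t)\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta>0$ be a small constant, chosen in Step~3. The constants in Steps~1--3 do not depend on $\eta$.

Fix an item $i$ and a power of two $m\ge1$, and let $I=\{m-1,\dots,2m-2\}$. Split $[n]\setminus\{i\}$ into $O(1/\eta)$ parts of size at most $\eta n$, and let $J$ be one part. The \emph{piece} consists of the data on the pairs $(i,j)$, $j\in J$, in the rounds $s\in I$. We write $\sum'$ for the sum over $(s,j)\in I\times J$ with $s<t$, and we put $a_j=e_i-e_j$.

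\emph{Step 1: the auxiliary fits.} Let $\loo0=\theta^*$. Let $\loo t$ be the least-norm minimizer over $\Theta_R$ of the loss $\tilde\cL_t$, which is obtained from $\cL_t$ by replacing $(G^{(s)}_{ij},y^{(s)}_{ij})$ with $(p,g_s(\loo s_{ij}))$ on the piece. The sequence $(\loo t)$ is a function of the data outside the piece. Put $\delta_t=\|\est t-\loo t\|_2$, which is zero for $t<m$. Define
\begin{gather*}
U_t=\sum\nolimits'(G^{(s)}_{ij}-p)a_j,\qquad
\hat U_t=\sum\nolimits'\big(G^{(s)}_{ij}y^{(s)}_{ij}-p\,g_s(\est s_{ij})\big)a_j,\\
Y_t=\sum\nolimits'(G^{(s)}_{ij}-p)\psi(\loo t_{ij}),\qquad \lambda_t=\ell_t\sqrt{md/\ell_m}.
\end{gather*}
The first two are martingale sums with bounded increments and variance $O(md)$. By Freedman's inequality, with probability at least $1-(nm)^{-10}$,
\begin{equation}\label{eq:U}
\|U_t\|_2+\|\hat U_t\|_2\le C\sqrt{md\,\ell_m}\le C\lambda_t\qquad\text{for all }t\ge m.
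\end{equation}
Let $\tau$ be the first $t\ge m$ with $|Y_t|>\lambda_t\,\psi(\osc\loo t)$.

\emph{Step 2: stability before $\tau$.} Work on the events of \eqref{eq:U} and Lemma~\ref{lem:conc}(b). Then $\cL_t$ is $ctd$-strongly convex on $\Theta_R$. Adding the variational inequalities for the two minimizers gives $ctd\,\delta_t\le\|\nabla(\cL_t-\tilde\cL_t)(\loo t)\|_2$. This gradient equals
\[
\sum\nolimits'(G^{(s)}_{ij}-p)\psi(\loo t_{ij})a_j-\hat U_t-p\sum\nolimits'\big(g_s(\est s_{ij})-g_s(\loo s_{ij})\big)a_j .
\]
The $i$th coordinate of the first sum is $Y_t$, and its other coordinates are dominated by those of $U_t$. Since $g_s$ is Lipschitz on $[-R,R]$, we obtain
\[
td\,\delta_t\le C\lambda_t+C\eta d\sum_{s\in I,\ m\le s<t}\delta_s\qquad(m\le t<\tau).
\]
We have $\sum_{s\in I,\,s\ge m}1/s\le1$, and $\lambda_t$ increases. If $C\eta\le1/2$, induction on $t$ therefore gives
\begin{equation}\label{eq:delta}
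\delta_t\le\frac{C\lambda_t}{td}\quad(m\le t<\tau),\qquad\text{and so}\qquad
d\sum_{s<\tau}\delta_s^2\le\frac{Cm}{\ell_m}\sum_{s\ge m}\frac{\ell_s^2}{s^2}\le C\ell_m.
\end{equation}

\emph{Step 3: change of measure.} Let $\QQ$ be the law of the data when the labels of each round $s$ are drawn using $\loo s$ in place of $\est s$. Under $\QQ$, the data outside the piece evolve on their own. The edge indicators of the piece are thus independent of the whole sequence $(\loo t)$. Condition on this sequence and apply Freedman's inequality with $B=1$ and $v=\eta md$. If $C_0\ge\eta^{-2}$, this gives
\begin{equation}\label{eq:Q}
\QQ\big(|Y_t|>\lambda_t\psi(\osc\loo t)\big)\le2e^{-\ell_t/(4\eta)}\qquad(t\ge m).
\end{equation}

Let $\mathcal F_t$ be generated by the rounds before $t$, and let $\Lambda_t=d\PP/d\QQ$ on $\mathcal F_t$. Tameness gives $g(R)<\frac12$, so all win probabilities lie in $[c,1-c]$. The $\chi^2$-divergence between the two laws of the $L$ labels on an edge $jk$ is therefore $\chi^2_{jk}\le C(\est t_{jk}-\loo t_{jk})^2$. Using $\sum_{j<k}v_{jk}^2=n\|v\|_2^2$ on $\Theta$, we find
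\[
\EE_\PP[\Lambda_{t+1}/\Lambda_t\mid\mathcal F_t]=\prod_{j<k}(1+p\chi^2_{jk})\le\exp(Cd\,\delta_t^2).
\]
Thus $\Lambda_t\exp(-Cd\sum_{s<t}\delta_s^2)$ is a nonnegative $\PP$-supermartingale that starts at $1$. With probability at least $1-(nm)^{-10}$, it never exceeds $(nm)^{10}$.

Let $\mathcal A$ be the intersection of this event with those used in Step~2. On $\mathcal A\cap\{\tau=t\}$, \eqref{eq:delta} gives $\Lambda_t\le e^{C_1\ell_m}$, where $C_1$ does not depend on $\eta$. Since $Y_t$ and $\loo t$ are $\mathcal F_t$-measurable, \eqref{eq:Q} yields
\[
\PP(\mathcal A,\ \tau=t)\le\PP\big(\Lambda_t\le e^{C_1\ell_m},\ |Y_t|>\lambda_t\psi(\osc\loo t)\big)\le2e^{C_1\ell_m-\ell_t/(4\eta)}.
\]
Choose $\eta$ so that also $1/(4\eta)\ge C_1+12$. Summing over $t\ge m$ gives $\PP(\mathcal A,\ \tau<\infty)\le C(nm)^{-10}$.

\emph{Step 4: summing the pieces.} The event of Lemma~\ref{lem:conc}(b) is common to all pieces. A union bound over $i,m,J$ shows that, with probability $1-O(n^{-5})$, every piece satisfies $\tau=\infty$, \eqref{eq:U} and \eqref{eq:delta}. The $i$th coordinate of \eqref{eq:U} gives $\sum'|G^{(s)}_{ij}-p|\le Cmd$. Since $|\psi'(x)-\frac14|\le|x|$, for $t\ge m$ we have
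\begin{align*}
\Big|\sum\nolimits'(G^{(s)}_{ij}-p)\psi(\est t_{ij})\Big|
&\le|Y_t|+\tfrac14\|U_t\|_2\,\delta_t+Cmd\,\delta_t(\osc\est t+\delta_t)\\
&\le C\lambda_t(\osc\est t+\delta_t).
\end{align*}
The numbers $\sqrt{m/\ell_m}$ grow geometrically along the powers of two. The sum of $\lambda_t$ over all pieces of item $i$ with $m\le t$ is therefore at most $C\sqrt{td\,\ell_t}=Ctd\,\eps_t$. In particular $\delta_t\le C\eps_t$. Summing the last display over these pieces proves \eqref{eq:r}.
\end{proof}

\subsection{Removing the Constraint}

\begin{proposition}\label{prop:main}
Let $g$ be tame. There are $\nu>0$ and $R>R(\nu)$, depending only on $g$ and $\kappa$, such that the following holds with probability $1-O(n^{-5})$. For all $t\ge1$, the MLE exists uniquely, lies in $\Theta_R$, and satisfies \eqref{eq:r}, and
\begin{equation}\label{eq:mf}
N(w^{(t)})\le1-\nu,\qquad\|\psi[\est t]-w^{(t)}\|_\infty\le C\eps_t.
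\end{equation}
If $g$ is underconfident, then also $\osc\est t\le Ct^{-c}$.
\end{proposition}
\begin{proof}
If $\sup g<\frac12$, define $\nu$ by $1-3\nu=2\max\{\psi(\kappa),\sup g\}$. Otherwise let $1-3\nu=2\psi(\kappa)$. Run the constrained process with $R=\max\{\kappa,R(\nu)\}+1$, on the events of Lemmas~\ref{lem:conc} and \ref{lem:loo}.

Lowering the coordinates in a top set $S$ of $\est t$ slightly, and recentering, keeps the vector in $\Theta_R$. Hence $\sum_{i\in S}\partial_i\cL_t(\est t)\le0$. By \eqref{eq:grad} and \eqref{eq:top},
\begin{equation}\label{eq:kkt}
N(\psi[\est t])\le N\big(z^{(t)}-r^{(t)}(\est t)\big)\le N(w^{(t)})+C\eps_t.
\end{equation}
If $\sup g<\frac12$, then \eqref{eq:top} gives $N(w^{(t)})\le1-3\nu$. Otherwise $q:=\sup_{0<x\le R}g(x)/\psi(x)\le1$. Then \eqref{eq:w}, \eqref{eq:top} and \eqref{eq:kkt} give
\begin{equation}\label{eq:contract}
(t+1)N(w^{(t+1)})\le(t+q)N(w^{(t)})+C\eps_t,
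\end{equation}
so $N(w^{(t)})\le1-3\nu+C\eps_1$. In both cases, for $C_0$ large, $N(w^{(t)})$ and $N(\psi[\est t])$ are at most $1-\nu$.

By Lemma~\ref{lem:range}, the constraint is never active. By convexity and Lemma~\ref{lem:conc}(b), each constrained minimizer is the unique unconstrained one. The two processes therefore coincide on this event when they are driven by the same random numbers. Now \eqref{eq:mf} follows from \eqref{eq:grad}.

If $g$ is underconfident, then \eqref{eq:contract} holds with $q<1$, which gives $N(w^{(t)})\le Ct^{-c}$. The last claim follows from \eqref{eq:mf} and \eqref{eq:bilip}.
\end{proof}

\begin{corollary}\label{cor:l1}
For every judge, with probability $1-O(n^{-5})$, the MLE exists uniquely in all rounds and $n^{-1}\|\psi[\est t]-w^{(t)}\|_1\le C\eps_t$ for all $t\ge1$.
\end{corollary}
\begin{proof}
The loss $\cL_1$ does not involve the judge. By Proposition~\ref{prop:main} with $g=\psi$, it has a unique minimizer on $\Theta$, so it is coercive. Every term of $\cL_t$ is nonnegative, so $\cL_t\ge\cL_1$ is coercive too. It is strictly convex by Lemma~\ref{lem:conc}(b). The bound follows from \eqref{eq:grad} and Lemma~\ref{lem:conc}(a),(c).
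\end{proof}

\section{Proof of Theorem~\ref{thm:survive}}\label{app:survive}

Work on the event of Proposition~\ref{prop:main}. In the first case let $b_t=b$. In the second let $b_t=\max\{0,b-Ct^{-c}\}$. In both cases $g-b_t\psi$ is nondecreasing on $[-\osc\est t,\osc\est t]$, and
\[
\Pi_t:=\prod_{1\le s<t}(1+b_s/s)\asymp t^b.
\]
Fix $i,k$ with $\theta^*_{ik}>0$, and put $D_t=t\,w^{(t)}_{ik}$. By \eqref{eq:bilip}, $D_1\ge c\,\theta^*_{ik}$. If $\est s_i>\est s_k$, then $g[\est s]_{ik}\ge b_s\psi[\est s]_{ik}$. So \eqref{eq:w} and \eqref{eq:mf} give
\[
D_{s+1}\ge(1+b_s/s)D_s-C\eps_s.
\]
Suppose that the pair is ordered correctly at all times $1\le s<t$. Dividing by $\Pi_{s+1}$ and summing, we obtain $D_t/\Pi_t\ge c\,\theta^*_{ik}-C\rho_t$. Since $t^{1-b}\eps_t\le\rho_t$, one more use of \eqref{eq:mf} yields
\[
t\,\psi[\est t]_{ik}/\Pi_t\ge c\,\theta^*_{ik}-C'\rho_t .
\]
If the right side is positive, the pair is also ordered correctly at time $t$. As $\rho_t$ increases, the theorem follows by induction. For $b>1/2$, we have $\rho_t\le\eps_1\sum_ss^{-b-1/2}\sqrt{\log(es)}\le C\eps_1$. \qed

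\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

Choose $a>0$ so that $\osc\est t+\eps_t\le Ct^{-2a}$ on the event of Proposition~\ref{prop:main}. If $b<1/2$, take also $a<1/2-b$. Put
\[
\Pi_t=\prod_{1\le s<t}(1+b/s),\qquad E_t=\sum_{s=1}^ts^{-b-a}\eps_s,\qquad v_t^2=\frac1d\sum_{s=1}^ts^{-2b}.
\]

\paragraph{Linearization.}
Fix $i\ne k$ and let $x=|\theta^*_{ik}|$. Work on the events of Proposition~\ref{prop:main} and Lemma~\ref{lem:conc}. Smoothness gives
\[
g[\est t]_{ik}=(b+O(t^{-a}))\,\psi[\est t]_{ik}.
\]
With $D_t=t\,w^{(t)}_{ik}$, it follows that $|D_{t+1}|\le(1+b/t+Ct^{-1-a})|D_t|+C\eps_t$. Hence
\[
t\,|\psi[\est t]_{ik}|\le Ct^b(x+\rho_t).
\]
Let $Z_t=t\,z^{(t)}_{ik}$ and $\xi^{(t)}_i=d^{-1}\sum_{j\ne i}\big(G^{(t)}_{ij}y^{(t)}_{ij}-p\,g(\est t_{ij})\big)$. By \eqref{eq:grad} and \eqref{eq:r}, we have $\psi[\est t]_{ik}=Z_t/t+O(t^{-a}\eps_t)$. Therefore
\begin{align*}
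Z_{t+1}&=Z_t+g[\est t]_{ik}+\xi^{(t)}_{ik}\\
&=(1+b/t)Z_t+\xi^{(t)}_{ik}+O\big(t^{-a}\eps_t+t^{b-1-a}(x+\rho_t)\big).
\end{align*}
We have $|Z_1|\le x+C\eps_1$, $\sum_{s\le t}s^{-1-a}\rho_s\le CE_t$, and $t^{1-b-a}\eps_t\le E_t$. Solving the recursion gives
\begin{equation}\label{eq:lin}
t\,\psi[\est t]_{ik}/\Pi_t=\sum_{1\le s<t}\xi^{(s)}_{ik}/\Pi_{s+1}+O(x+E_t).
\end{equation}

\paragraph{Coupling with fair coins.}
Generate each label by comparing an independent uniform variable with the win probability. Let $\bar y^{(s)}_{ij}$ be defined like $y^{(s)}_{ij}$, from the same variables, with threshold $\frac12$. Set
\[
M_i=\frac1d\sum_{1\le s<t}\Pi_{s+1}^{-1}\sum_{j\ne i}G^{(s)}_{ij}\bar y^{(s)}_{ij}.
\]
The difference $\sum_{1\le s<t}\xi^{(s)}_i/\Pi_{s+1}-M_i$ is a martingale sum with increments $O(1/d)$. Multiply its increments in round $s$ by the indicator of $\osc\est s\le Cs^{-2a}$. This changes nothing on our event, and the total conditional variance becomes at most
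\[
\frac Cd\sum_{s\le t}s^{-2b-2a}\le\frac Cd\Big(\sum_{s\le t}s^{-b-a-1/2}\Big)^2\le\frac{CE_t^2}{\log n}.
\]
Also $(\log n)/d\le E_t$. By Freedman's inequality and \eqref{eq:lin}, for each fixed $t$, with probability $1-O(n^{-5})$,
\begin{equation}\label{eq:M}
\big|t\,\psi[\est t]_{ik}/\Pi_t-M_{ik}\big|\le C(|\theta^*_{ik}|+E_t)\qquad\text{for all }i,k.
\end{equation}

\paragraph{Anticoncentration.}
The vector $M$ is exchangeable. The variable $M_{ik}$ is a sum of independent symmetric terms of size at most $1/d$, and its variance is of order $v_t^2$. The Berry--Esseen theorem gives $\PP(|M_{ik}|\le u)\le C(u+1/d)/v_t$.

By \eqref{eq:M}, $\est t_{ik}$ and $M_{ik}$ are thus nonzero and of the same sign, except with probability $C(x+E_t)/v_t+O(n^{-5})$. Evaluating the sums gives $(x+E_t)/v_t\le C\err_t(x)$ with $c=a/2$. This proves the first claim.

For the second claim, take a union bound over pairs, noting that the exceptional event in \eqref{eq:M} is common to all of them. The ranking of $M$, with ties broken at random, is uniform by exchangeability. \qed

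\section{Proofs of Theorems~\ref{thm:over} and \ref{thm:temp}}

\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

The argument is deterministic on the event of Corollary~\ref{cor:l1}. We write $\avg$ for the average over the $\binom n2$ pairs.

Let $x_{ik}(\theta)$ be the fraction of items whose score lies in the closed interval between $\theta_k$ and $\theta_i$. For any $\theta$ and $x>0$, at most a fraction $Cx$ of the pairs have $x_{ik}\le x$. Keep only these intermediate items in the sums that define $\psi[\theta]_{ik}$ and $g[\theta]_{ik}$, and use the subadditivity of $\psi$ on $[0,\infty)$. This gives
\begin{equation}\label{eq:between}
\psi[\theta]_{ik}\ge x_{ik}\,\psi(\theta_{ik}),\qquad g[\theta]_{ik}\ge x_{ik}\,g(0+)\qquad(\theta_{ik}>0).
\end{equation}

\paragraph{Following one pair.}
Let $\gamma_t=\eps_t^{1/4}$, so that $\gamma_t\le C\gamma_1t^{-1/10}$. For a pair with $\theta^*_i>\theta^*_k$, put
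\[
u_t=w^{(t)}_{ik},\qquad\omega_t=\Big(1-\frac{g[\est t]_{ik}}{\psi[\est t]_{ik}}\Big)_+\in[0,1],
\]
with $\omega_t=0$ if $\est t_i=\est t_k$. Call round $t$ \emph{bad} for the pair if $|\psi[\est t]_{ik}-u_t|>\gamma_t^2$. By Corollary~\ref{cor:l1} and Markov's inequality, round $t$ is bad for a fraction at most $C\gamma_t^2$ of the pairs.

If $u_t\ge\gamma_t$ and round $t$ is not bad, then $\psi[\est t]_{ik}\ge(1-\gamma_t)u_t>0$, and the pair is ordered correctly. It therefore suffices to bound the fraction of pairs for which $u_t<\gamma_t$ at some time.

Let $\alpha_t=\gamma_t+2\gamma_t^{-1}\mathbf 1\{t\text{ is bad}\}$. Whenever $u_t\ge\gamma_t$, \eqref{eq:w} gives
\[
u_{t+1}\ge u_t\Big(1-\frac{\omega_t+\alpha_t}{t+1}\Big).
\]
In a bad round this uses only $|u_{t+1}-u_t|\le2/(t+1)$.

Discard the pairs with $\sum_t\alpha_t/(t+1)>1/4$. Since $\avg\alpha_t\le C\gamma_t$, they form a fraction at most $C\gamma_1$. We have $\log(1-x)\ge-2x$ on $[0,\frac34]$. So every remaining pair satisfies
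\begin{equation}\label{eq:product}
u_t\ge u_{t_0}\exp\Big(-\frac12-2\sum_{t_0\le s<t}\frac{\omega_s}{s+1}\Big)\qquad\text{if }u_s\ge\gamma_s\text{ for all }t_0\le s<t.
\end{equation}

\paragraph{Decisive judges.}
Let $I_s$ indicate that round $s$ is bad or that $x_{ik}(\est s)<11\gamma_s/g(0+)$. Then $\avg I_s\le C\gamma_s$. Discard also the pairs with $\sum_sI_s/(s+1)>1/4$ or $u_1<10\gamma_1$. By Markov's inequality, \eqref{eq:bilip} and \eqref{eq:S}, these form a fraction at most $C\gamma_1$.

Suppose that a remaining pair first has $u_t<\gamma_t$ at time $t$. Let $t_0<t$ be the last earlier time with $u_{t_0}\ge10\gamma_{t_0}$. If $t_0<s<t$ and $I_s=0$, then \eqref{eq:between} gives
\[
0<\psi[\est s]_{ik}\le11\gamma_s\le g[\est s]_{ik},
\]
so $\omega_s=0$. The sum in \eqref{eq:product} is thus at most $\frac12+\frac14$. Hence $u_t\ge10e^{-2}\gamma_{t_0}>\gamma_t$, a contradiction. This proves $\sup_t\Ken(\est t)\le C\gamma_1$.

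\paragraph{Overconfident judges: dissipation.}
Let $f=g-\psi$, so that $f\psi\ge0$, and put $V_t=\avg\,(f\psi)(\est t_{ij})$. By \eqref{eq:between}, for every $x>0$,
\[
\frac1n\langle\psi[\est t],f[\est t]\rangle=\frac1{n^2}\sum_{i<j}f(\est t_{ij})\,\psi[\est t]_{ij}\ge c\,x(V_t-Cx).
\]
Optimizing over $x$ gives the lower bound $cV_t^2$. By \eqref{eq:w} and Corollary~\ref{cor:l1},
\[
\frac{\|w^{(t+1)}\|_2^2-\|w^{(t)}\|_2^2}n\ge\frac{2\langle w^{(t)},g[\est t]-w^{(t)}\rangle}{n(t+1)}\ge\frac{cV_t^2-C\eps_t}{t+1}.
\]
Since $\|w^{(t)}\|_\infty\le\frac12$, summation yields
\begin{equation}\label{eq:diss}
\sum_{t\ge1}\frac{V_t^2}{t+1}\le C.
\end{equation}
This bound uses only $f\psi\ge0$, and not smoothness.

\paragraph{Overconfident judges: bounding $\omega_t$.}
For $x,h\ge0$ we have $0\le f(x+h)\le f(x)+hf'(x)+Ch^2$. Since $f'$ is even, this gives the Glaeser-type bound $f'\ge-C\sqrt{|f|}$ on $\RR$.

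Write $\theta=\est t$, $F_i=\frac1n\sum_j|f(\theta_{ij})|$ and $\phi=\sqrt{F_i+F_k}\le1$. Since $\omega_t$ is symmetric in $i$ and $k$, we may assume $\theta_{ik}>0$. Taylor's formula and Jensen's inequality give
\[
-f[\theta]_{ik}\le\min\{\phi^2,\ C\theta_{ik}(\phi+\theta_{ik})\}\le C\phi\min\{\theta_{ik},1\}\le C\phi\,\psi(\theta_{ik}).
\]
For the middle step, use the first bound if $\theta_{ik}>\phi$ and the second otherwise. By \eqref{eq:between}, $\omega_t\le C\phi/x_{ik}$.

Next, $|f|\le C|\psi|$ implies $f^2\le Cf\psi$, and so $\avg\phi\le CV_t^{1/4}$. Hence $\avg\omega_t\le Cx+CV_t^{1/4}/x$ for every $x>0$, which gives $\avg\omega_t\le CV_t^{1/8}$. Put $\Omega_t=\sum_{1\le s<t}\omega_s/(s+1)$. H\"older's inequality and \eqref{eq:diss} give
\[
\avg\Omega_t\le C(\log t)^{15/16}.
\]

Let $\Gamma=\log(1/\gamma_1)$. Discard the pairs with $u_1<\sqrt{\gamma_1}$, which form a fraction at most $C\sqrt{\gamma_1}$ by \eqref{eq:S}. Discard also those with $\Omega_t>(\Gamma+\log t)/20$ for some $t$. Such a pair has $\Omega_{T_j}>2^j\Gamma/20$ for some $j\ge0$, where $T_j=\lfloor\exp(2^{j+1}\Gamma)\rfloor$. By Markov's inequality, these pairs form a fraction at most $C\sum_j(2^j\Gamma)^{-1/16}\le C\Gamma^{-1/16}$.

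For the remaining pairs, \eqref{eq:product} with $t_0=1$ and induction on $t$ give
\[
u_t\ge e^{-1/2}\gamma_1^{3/5}t^{-1/10}\ge\gamma_t,
\]
provided $C_0$ is large. Thus $\sup_t\Ken(\est t)\le C\Gamma^{-1/16}$. \qed

\subsection{Proof of Theorem~\ref{thm:temp}}\label{app:temp}

For $\beta<1$, the judge is underconfident with $4g'(0)=\beta$. For $\beta=1$, it is tame and we may take $b=1$. If $1/2<\beta\le1$, Theorem~\ref{thm:survive} and \eqref{eq:S} therefore give $\sup_t\Ken(\est t)\le C\eps_1$ with probability $1-O(n^{-5})$. The judge is overconfident for $1<\beta<\infty$ and decisive for $\beta=\infty$, so Theorem~\ref{thm:over} completes (a). Part (b) follows by averaging Theorem~\ref{thm:collapse} over pairs.

Consider (c). If $\beta<1$, then $\est t\to0$ by Proposition~\ref{prop:main}, while $\|\theta^*\|_1\ge cn$ by \eqref{eq:S}. If $1<\beta\le\infty$, then \eqref{eq:diss} gives $\liminf_tV_t=0$. The function $f\psi$ is Lipschitz and is positive away from zero. By \eqref{eq:standing} and \eqref{eq:S}, $\avg\,(f\psi)(\theta^*_{ij})\ge c$. Hence $c-V_t\le Cn^{-1}\|\est t-\theta^*\|_1$, which proves (c). \qed

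\section{Proof of Theorem~\ref{thm:tiers}}\label{app:tiers}

The judge is tame, so we work on the event of Proposition~\ref{prop:main}. Let $f=g-\psi$ and $W_t=n^{-1}\|f[\est t]\|_2^2$.

\paragraph{Approach to equilibrium.}
Let $\Phi(x)=\int_0^xf$ and $\mathcal E(\theta)=n^{-2}\sum_{i<j}\Phi(\theta_{ij})$. On $\Theta_R$, we have $|\mathcal E|\le C$ and $\nabla\mathcal E=f[\theta]/n$, and the map $f[\cdot]$ is $C$-Lipschitz in $\ell_2$. The Jacobian $H(\theta)$ of $\psi[\cdot]$, acting on $\Theta$, is symmetric with spectrum in $[\psi'(R),\frac14]$.

By \eqref{eq:mf} and Lemma~\ref{lem:range}, each point of the segment from $w^{(t)}$ to $w^{(t+1)}$ equals $\psi[\theta]$ for some $\theta\in\Theta_R$. This $\theta$ satisfies $\|\theta-\est t\|_2\le C\sqrt n(\eps_t+1/t)$. Moreover, $(t+1)(w^{(t+1)}-w^{(t)})$ differs from $f[\est t]$ by at most $C\sqrt n\,\eps_t$ in $\ell_2$. The derivative of $\mathcal E(\theta)$ along the segment is therefore
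\[
\frac1n\big\langle H(\theta)^{-1}f[\theta],\,w^{(t+1)}-w^{(t)}\big\rangle\ge\frac{4W_t-C(\eps_t+1/t)}{t+1}.
\]
Integrating along the successive segments gives $\sum_tW_t/t\le C$.

If $t\le s\le(1+\delta)t$, then $\|w^{(s)}-w^{(t)}\|_\infty\le\delta$, and so $|W_s-W_t|\le C(\delta+\eps_t)$. Together with the summability just proved, this forces $W_t\to0$.

\paragraph{Equilibria take few values.}
For a probability measure $\mu$ on $[-R,R]$, let $h_\mu(x)=\int f(x-y)\,\mu(dy)$. Since $f$ is real analytic, all $h_\mu$ are holomorphic on one open rectangle that contains $[-R,R]$. They form a compact family for locally uniform convergence, because they depend continuously on $\mu$ in the weak topology. None of them vanishes identically. Indeed, $h_\mu$ is real analytic on $\RR$ and tends to $\sup g-\frac12\ne0$ at $+\infty$.

Fix one member of the family. Choose a smaller closed rectangle that contains $[-R,R]$ in its interior and has no zero of this member on its boundary. By Rouch\'e's theorem, all nearby members $h$ have the same number of zeros $\zeta_a$ inside. The quotient $h(x)/\prod_a(x-\zeta_a)$ has no zeros there, and its modulus is uniformly bounded below on the boundary. By the minimum modulus principle, it is also bounded below inside.

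Pass to a finite subcover. We obtain $k$ and $c$, depending only on $g$ and $R$, with the following property. For every $\mu$ there are real numbers $x_1,\dots,x_k$, which include the real parts of the $\zeta_a$, such that
\[
|h_\mu(x)|\ge c\min_a|x-x_a|^k\qquad\text{for all }x\in[-R,R].
\]
Take $\mu$ to be the empirical distribution of the coordinates of $\est t$. Then $f[\est t]_i=h_\mu(\est t_i)$, and Jensen's inequality gives $\dist_k(\est t)^{2k}\le CW_t$. Both claims follow. \qed

\end{document}
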